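# Near-Lossless Group Fairness in Kidney Exchange with Polylogarithmic Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Kidney exchange with cycles of length at most $k$ is usually treated as $k$-set packing. The resulting algorithms, fair or not, lose a factor that grows with $k$. We show that this loss can be made arbitrarily small if the output may use cycles of polylogarithmic length. Fix $k$ and $\epsilon>0$. On any $n$-vertex compatibility graph, we round any fractional packing of cycles of length at most $k$, in polynomial time, to a random packing of cycles of length $O(\log^{2+o(1)}n)$. Every transplant probability is preserved within a factor $1\pm\epsilon$. For additive transplant weights and a fixed number of groups, this gives expected weight at least $1-\epsilon$ times the fair linear programming optimum. If each group's fractional allocation exceeds a polylogarithmic threshold, then with probability $0.99$ the realized packing meets the prescribed proportions within a factor $1+\epsilon$. Conversely, cycles of length $\Omega(\log n)$ are necessary for small $\epsilon$, already when $k=3$.

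## 1 Introduction

A kidney exchange program selects disjoint directed cycles in a compatibility graph. The vertices are patient-donor pairs, and the arcs are possible transplants. Maximizing total weight can leave hard-to-match patients behind [Dickerson *et al.*, 2014], so a program may prescribe each group's share of the transplants. We ask how much of the fractional optimum survives when these shares must hold in the exchange that is actually carried out.

[Duppala *et al.*, 2023] study this question on arbitrary graphs by treating each cycle of length at most $k$ as a set. Their algorithms for fair $k$-set packing lose a factor of about $k$ for fairness in expectation. With $c$ groups, they lose $O(ck^2)$ for approximate fairness of the realized packing.

The reduction to set packing discards useful structure, because pieces of different cycles can be combined into new cycles. Add a loop at each vertex to absorb its unused capacity. The arc values of a fractional cycle packing then form a doubly stochastic matrix, and the theorem of [Birkhoff, 1946] gives the following.

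**Observation 1.** *If cycles of any length are allowed, the arc values of every fractional packing are the exact marginals of a lottery over packings.*

This lottery has two defects. Its cycles may have length $\Omega(n)$, and each of its outcomes may be very unfair. Cutting a long cycle into paths does not repair it, since the first pair of each path would donate a kidney without receiving one.

We remove both defects at a cost of $\epsilon$. The result is an approximate Birkhoff theorem with short cycles, which needs no assumption on the graph. We also show that logarithmic length is necessary. Thus polylogarithmic length is the scale at which the integrality gap, the hardness of approximation, and the cost of ex-post fairness for a fixed number of large groups all become negligible.

## 2 Related Work

Bounded-length cycle packing was studied as a model of kidney exchange by [Abraham *et al.*, 2007] and [Biró *et al.*, 2009]. It is APX-hard for $k\ge3$, and [Luo *et al.*, 2016] give explicit hardness factors. For $k$-set packing, the standard linear program (LP) has integrality gap at most $k-1+1/k$, with equality for projective planes [Füredi *et al.*, 1993]. The best polynomial-time approximation factor is $(1/4+o(1))k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [Hajiaghayi and Mittal, 2026]. To our knowledge, no approximation scheme was previously known for cycle packing with a polylogarithmic relaxation of the length bound.

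Nearly lossless rounding with concentration is known for matchings and matroid intersection [Chekuri *et al.*, 2011]. [Balasubramanian *et al.*, 2026] give deterministic guarantees for colored bipartite matchings and matroid intersection. Applying bipartite rounding to donors and patients produces open paths as well as cycles, so it does not produce an exchange.

Random mechanisms with short trading cycles are studied by [Balbuzanov, 2020]. [Csáji and Nguyen, 2026] use a different relaxation, additional altruistic donors, to obtain core stability. Short cycle decompositions [Chu *et al.*, 2018] cover all but $O(n)$ edges of an undirected graph with edge-disjoint cycles of length $O(\log n)$. Our cycles must be directed and vertex-disjoint, and the whole solution has at most $n$ arcs.

## 3 Preliminaries and Main Contributions

Let $G=(V,A)$ be a digraph on $n\ge2$ vertices without loops or parallel arcs. Let $\mathcal S$ be the set of its directed cycles of length at most $k$. An *$L$-packing* is a collection of vertex-disjoint directed cycles of length at most $L$, identified with its arc set.

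A *fractional packing* is a vector $y\ge0$ on $\mathcal S$ with $\sum_{C\ni v}y_C\le1$ for every vertex $v$. Its *arc values* are $x_e=\sum_{C\ni e}y_C$. Weights are nonnegative and additive over arcs, so $w(M)=\sum_{e\in M}w_e$.

Each vertex has a color in $[c]=\{1,\dots,c\}$. We are given proportions $p_i>0$ with $\sum_ip_i=1$. Let $N_i$ be the number of vertices of color $i$ in the output. We use the two fairness notions of [Duppala *et al.*, 2023].

**Randomized approximate Fairness (RF).** For all $i,j\in[c]$,
$$\mathbb E[N_i]\le\gamma\,(p_i/p_j)\,\mathbb E[N_j].$$

**Strongly Randomized approximate Fairness (SRF).** Call a packing *$\gamma$-fair* if $N_i\le\gamma(p_i/p_j)N_j$ for all $i,j$. SRF requires the output to be $\gamma$-fair with probability at least $0.99$.

**Benchmark.** Let $v_i(C)$ count the vertices of color $i$ on $C$. The *fair LP* is
$$\max\Big\{\,w\cdot x\ :\ y\text{ is a fractional packing},\ \ \sum_Cv_i(C)y_C=p_i\sum_C|C|y_C\ \ \forall i\,\Big\}.\tag{1}$$
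The cycle probabilities of any lottery over $k$-packings that is exactly proportional in expectation are feasible for (1). Hence (1) bounds the expected weight of every such lottery.

### 3.1 Main Contributions

Our main result is a rounding algorithm, SHORTROUND.

**Theorem 1.** *Fix $k\ge2$ and $\epsilon\in(0,1)$. There is $L=O_{k,\epsilon}(\log^{2+o(1)}n)$ with the following property. Given any digraph and any fractional packing with arc values $x$, SHORTROUND samples in polynomial time an $L$-packing $M$ such that*

1. *$\big|\Pr[e\in M]-x_e\big|\le\epsilon x_e$ for every arc $e$;*
2. *$\mathbb E\,|w(M)-w\cdot x|\le\epsilon\,w\cdot x+\sqrt{L\,w\cdot x}$ for every $w\in[0,1]^A$.*

The algorithm does not need to know the weights or the groups. Applying it to the fair LP gives the following.

**Theorem 2.** *Fix $k$, $c$ and $\epsilon\in(0,1)$. There is $L=O_{k,c,\epsilon}(\log^{2+o(1)}n)$ with the following property. Any nonzero optimal solution $y$ of (1) can be rounded in polynomial time to an $L$-packing that has expected weight at least $1-\epsilon$ times the LP optimum and satisfies RF with $\gamma=1+\epsilon$. If $\sum_Cv_i(C)y_C\ge L$ for every color $i$, it also satisfies SRF with $\gamma=1+\epsilon$.*

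With $c=1$, this is a bicriteria approximation scheme for weighted kidney exchange. For comparison, the SRF algorithm of [Duppala *et al.*, 2023] keeps the length bound $k$, but has approximation factor $O(ck^2)$ and $\gamma=O(1)$. It also needs $p_i=\Theta(1/c)$, a sufficiently large packing, and a bound on the number of cycles through each vertex.

Our last theorem shows that some relaxation of the length is unavoidable.

**Theorem 3.** *For every $\alpha>1$ there are $k$ and $\kappa>0$ such that the following hold with $L=\kappa\log n$ and unit weights.*

1. *There are arbitrarily large one-color instances whose LP optimum is at least $\alpha$ times the weight of every $L$-packing.*
2. *There are arbitrarily large three-color instances with a lottery over $k$-packings that is exactly proportional in expectation and has at least $\alpha$ times the weight of every $\alpha$-fair $L$-packing.*
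3. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm returns, on every instance, an $L$-packing of expected weight at least $1/\alpha$ times that of the best $k$-packing.*

*For $k=3$, statements 1 and 3 hold for some $\alpha>1$ and $\kappa>0$.*

**Remark 1.** A gap between $\log n$ and $\log^{2+o(1)}n$ remains. The constants in Theorems 1 and 2 are very large, so these are asymptotic results and do not give a practical clearing procedure.

## 4 Randomized Algorithms

We use two published results.

**Fact 1** [Batson *et al.*, 2012]. *Given a weighted undirected graph on $s$ vertices, one can find in polynomial time a reweighted subgraph with at most $4s$ edges in which every cut has between $1$ and $9$ times its original weight.*

An undirected graph is a *$\phi$-flow-expander* if every multicommodity demand whose total at each vertex is at most that vertex's degree can be routed with edge congestion at most $1/\phi$.

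**Fact 2** [Bansal *et al.*, 2026, Theorem 1.1]. *There is $H=H(n)=\log^{1+o(1)}n$ with the following property. Given $\phi$ and a graph on at most $n$ vertices, one can delete in polynomial time at most a $\phi H$ fraction of the edges so that every remaining component is a $\phi$-flow-expander.*

We take $H\ge1$ and prove Theorem 1 with $L=O(H^2)$. The overhead $O(\log n\log\log n)$ of [Anand, 2026] sharpens the lower-order factor accordingly.

**Algorithmic challenges and techniques.** We set aside a sparse *reserve* of vertices and round the remaining cycles to an almost complete permutation. We then break its long cycles into short paths with both ends in the reserve. Finally, we close each path by a route inside the reserve.

The middle step is the difficult one. Most vertices are not adjacent to the reserve, and joining a cut point to the reserve by an augmenting path splices other cycles together. This can undo the cut. We show that there is always a length scale at which many cuts avoid such interference (Lemma 3).

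Several ingredients are borrowed. The reserve resembles the reservoirs of [Rödl *et al.*, 2006]. Our routes use a random intermediate point, as in [Valiant and Brebner, 1981]. Deriving short augmenting paths from expansion is standard; see [Motwani, 1994].

### 4.1 SHORTROUND for RF and SRF Guarantees

Let $K$ be a power of two. A multiset $\mathcal C$ of cycles from $\mathcal S$ is *$K$-bounded* if each vertex lies on at most $K$ members. Let $x^{\mathcal C}_e$ be the number of members containing $e$, divided by $K$.

An *$L$-rounding* of $\mathcal C$ is a random triple $(\mathcal C',Y,M)$. Here $\mathcal C'\subseteq\mathcal C$, $Y\in\{0,\dots,K\}^A$, and $M$ is an $L$-packing. Both $Y$ and $M$ are supported on arcs of $\mathcal C$, and for all $w\in[0,1]^A$,
$$\mathbb E[Y\mid\mathcal C']=x^{\mathcal C'},\qquad \operatorname{Var}(w\cdot Y\mid\mathcal C')\le L\,w\cdot x^{\mathcal C'}.\tag{2}$$
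An arc $e$ is *spoiled* if it lies on a member of $\mathcal C\setminus\mathcal C'$ or if $Y_e\ne\mathbf 1[e\in M]$. Condition (2) is preserved by taking mixtures. It is also preserved by combining independent roundings of vertex-disjoint families.

The following statement is the core of the paper. We prove it in Sections 4.2–4.4.

**Proposition 1.** *Fix $k$, $K$ and $\delta\in(0,1)$. For some $L=O(H^2)$, every $K$-bounded family covering $\nu$ vertices has an $L$-rounding with at most $\delta\nu$ spoiled arcs in expectation. It can be sampled in polynomial time.*

We first turn this average guarantee into a guarantee for each arc. We use weight bucketing as in [Gupta and Peng, 2013], followed by multiplicative weights in the spirit of [Carr and Vempala, 2002].

**Lemma 1.** *Proposition 1 also holds with the conclusion that each arc is spoiled with probability at most $\delta$.*

*Proof.* Give the arcs of $\mathcal C$ positive weights $\omega_e$ with total $\Omega$. We first construct a rounding whose expected spoiled weight is at most $\delta\Omega/3$.

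Put $\omega_C=\max_{e\in C}\omega_e$ and $W=\sum_{C\in\mathcal C}\omega_C\le K\Omega$. For a large integer $\theta$, the *level* of $C$ is $\lfloor\log_\theta\omega_C\rfloor$. Delete the lightest residue class of levels modulo $\theta$, which has weight at most $W/\theta$. The other levels form *bands* of consecutive levels. Cycle weights differ by a factor less than $\theta^\theta$ within a band, and by more than $\theta$ between bands.

Next delete every cycle that meets a cycle of a higher band. A cycle meets at most $kK$ others, so this deletes weight at most $kKW/\theta$. The bands are now vertex-disjoint.

Apply Proposition 1 to each band independently, with parameter $\theta^{-\theta-1}$. A band covering $\nu'$ vertices has at least $\nu'/k$ cycles, so the expected weight spoiled inside the bands is at most $kW/\theta$. Including the arcs of deleted cycles, the total is at most $kK(2+kK)\Omega/\theta$. This is at most $\delta\Omega/3$ for a suitable constant $\theta$.

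Now run this construction $j=\lceil4\delta^{-1}\log_2n\rceil$ times. Start with unit weights, and double an arc's weight whenever it is spoiled. If $e$ is spoiled $j_e$ times, then $\mathbb E\,2^{j_e}\le n^2(1+\delta/3)^j$. By Jensen's inequality,
$$\mathbb E\,j_e\le2\log_2n+\delta j/2\le\delta j.$$
Output the result of a uniformly random run. ∎

> **Algorithm 1: SHORTROUND**
>
> 1. Put $\xi=\epsilon/4$, and let $K\ge k/\xi^3$ be a constant power of two.
> 2. For each $C\in\mathcal S$, run $K$ independent trials with success probability $(1-\xi)y_C$. Add one copy of $C$ to $\widetilde{\mathcal C}$ for each success.
> 3. Obtain $\mathcal C$ by deleting all members that pass through a vertex lying on more than $K$ members of $\widetilde{\mathcal C}$.
> 4. Apply Lemma 1 to $\mathcal C$ with $\delta=\xi/(K(K+1))$, and return $M$.

*Proof of Theorem 1.* Condition on the success of one trial for $C$. At each vertex of $C$, the number of other successes has mean at most $(1-\xi)K$ and variance at most $K$. By Chebyshev's inequality, this copy of $C$ is deleted with probability at most $k/(\xi^2K)\le\xi$. Hence
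$$(1-2\xi)x\le\mathbb E\,x^{\mathcal C}\le\mathbb E\,x^{\widetilde{\mathcal C}}=(1-\xi)x.\tag{3}$$
Also $x^{\mathcal C}\le x^{\widetilde{\mathcal C}}$ and $\operatorname{Var}(w\cdot x^{\widetilde{\mathcal C}})\le(k/K)\,w\cdot x\le w\cdot x$. Therefore
$$\mathbb E\,|w\cdot x^{\mathcal C}-w\cdot x|\le2\xi\,w\cdot x+\sqrt{w\cdot x}.\tag{4}$$

Write $\mathbf 1_M-x^{\mathcal C}=(Y-x^{\mathcal C'})+d$. The vector $d$ vanishes on unspoiled arcs, and $|d_e|\le K+1$. Arcs of $\mathcal C$ have $x^{\mathcal C}_e\ge1/K$, so $\mathbb E[\,|d_e|\mid\mathcal C\,]\le\xi x_e^{\mathcal C}$.

Statement 1 now follows from (2) and (3). From (2), (3) and (4),
$$\mathbb E\,|w(M)-w\cdot x|\le3\xi\,w\cdot x+(1+\sqrt L)\sqrt{w\cdot x}.$$
Replacing $L$ by $4L$ gives statement 2. ∎

*Proof of Theorem 2.* Apply Theorem 1 with $\epsilon'=\epsilon/(600c)$, obtaining a length bound $L'$. Put $L=L'/\epsilon'^2$.

Let $\mu_i=\sum_Cv_i(C)y_C$. This is the total value of the arcs entering color $i$, and it is proportional to $p_i$. Statement 1 gives the weight guarantee and RF.

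If $\mu_i\ge L$, statement 2 gives $\mathbb E|N_i-\mu_i|\le2\epsilon'\mu_i$. By Markov's inequality, $|N_i-\mu_i|>\epsilon\mu_i/3$ has probability at most $1/(100c)$. A union bound gives SRF, since $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. ∎

### 4.2 Building the Reserve

For the rest of Section 4, fix $k,K,\delta$ and a $K$-bounded family $\mathcal C$. Restrict $V$ to the $\nu$ vertices that $\mathcal C$ covers.

Distances and components of a subfamily refer to the undirected graph formed by its arcs. With $\Delta=2K+1$, a ball of radius $j$ has at most $\Delta^j$ vertices. Every arc lies on a cycle of length at most $k$. Hence two vertices at distance $j$ are joined in both directions by directed paths with at most $kj$ arcs.

**Lemma 2.** *There is an integer $t=t(k,K,\delta)$ with the following property. For any constant $\zeta\in(0,\delta/(3K)]$, one can compute in polynomial time subfamilies $\mathcal C'\subseteq\mathcal C_0\subseteq\mathcal C$, a partition of $V$ into zones, and sets $R,Z\subseteq U$. Here $U$ is the union of the components of $\mathcal C_0$ with more than $t^2$ vertices. With arcs and distances taken in $\mathcal C_0$:*

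- *(R1) $|\mathcal C\setminus\mathcal C'|\le\delta\nu$, and every member of $\mathcal C'$ avoids $R$ and lies in one zone.*
- *(R2) Every vertex of $U$ is within distance $2t$ of $R$.*
- *(R3) $|Z|\le\zeta\nu$, and $Z$ contains both ends of every arc joining different zones.*
- *(R4) There is $h:R\times R\to[0,1]$ with $\sum_ah(a,v)=O(H)$ for every $v$, such that the following holds. For $a,b\in R\setminus Z$ in the same zone, one can sample a directed $a$–$b$ path inside $R$ that contains each $v$ with probability at most $h(a,v)+h(b,v)$.*

*Proof.* Put $\Lambda=\lceil123kK/\delta\rceil$, and let $t\ge12\Lambda K/\delta$ be even.

*Removing thin regions.* Suppose a vertex lies in a component with more than $t^2$ vertices, but its ball of radius $t$ has at most $\Lambda t$ vertices. Some sphere around it, of radius in $(t/2,t]$, then has at most $2\Lambda$ vertices. Delete the cycles meeting this sphere. At least $t/2$ vertices move into components of size at most $t^2$.

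Repeat while possible, and call the result $\mathcal C_0$. At most $4\Lambda K\nu/t\le\delta\nu/3$ cycles are deleted. Every ball of radius $t$ centered in $U$ now has more than $\Lambda t$ vertices.

*The reserve.* Choose a maximal set $X\subseteq U$ of *centers* at pairwise distance greater than $2t$. Then $|X|\le\nu/(\Lambda t)$. Assign each vertex of $U$ to the *cell* of a center within distance $2t$.

Form a graph $\Gamma$ on $X$, weighting each pair by the number of edges between the two cells. Its weighted degrees are at most $D_0=2K\Delta^{2t}$. Fact 1 gives a subgraph $\Gamma'$ with at most $4|X|$ edges. By considering singleton cuts, each of these edges has weight at most $9D_0$.

Adjacent centers are at distance at most $5t$. For each edge of $\Gamma'$, fix a closed directed walk through both ends with at most $10kt$ arcs, and call it a *link*. Let $R$ consist of the centers and the vertices of the links. Then (R2) holds, and $|R|\le41kt|X|\le\delta\nu/(3K)$.

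*The zones.* Apply Fact 2 to the unweighted graph $\Gamma'$, and call the resulting components *clusters*. The cells of each cluster form one zone, and $V\setminus U$ forms another. By Fact 1, at most $9D_0\cdot\phi H\cdot4\nu$ edges join different zones.

Let $Z$ consist of the vertices within distance $10kt$ of an end of such an edge. Taking $\phi=\zeta/(72D_0\Delta^{10kt}H)$ gives (R3). Deleting from $\mathcal C_0$ all cycles that meet $R\cup Z$ gives $\mathcal C'$ and (R1).

*The routes.* In a cluster with at least two centers, route the demand $\deg(z)\deg(z')/\mathrm{vol}$ between each pair $z,z'$. Here degrees are taken in the cluster and $\mathrm{vol}$ is their sum. Decompose the flow into paths.

Let a center $z$ choose a destination $z'$ with probability $\deg(z')/\mathrm{vol}$, and then a $z$–$z'$ path in proportion to its flow. Use the trivial path if $z'=z$ or if the cluster is a singleton. When all centers do this, each edge is used at most $2/\phi=O(H)$ times in expectation.

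Give each $a\in R$ a *home*. A center is its own home. For any other vertex, fix a link containing it and use one of the link's two centers. Let the random set $W_a$ consist of $a$, this link if there is one, and the links along the random path chosen by the home of $a$. Then $W_a$ is strongly connected and contains the destination.

Put $h(a,v)=\Pr[v\in W_a]$. Each center is home to $O(1)$ vertices, and each vertex lies on $O(1)$ links. Hence $\sum_ah(a,v)=O(H)$.

A vertex of $R\setminus Z$ lies in the same zone as its home. So for $a,b$ as in (R4), we may sample $W_a$ and $W_b$ with the same destination. Their union contains the required path. ∎

### 4.3 Breaking Long Components

From now on, arcs and distances refer to $\mathcal C_0$.

A *plan* is a partial injection $\sigma$ of $V$ such that, whenever $\sigma(v)$ is defined, either $(v,\sigma(v))$ is an arc or $\sigma(v)=v$. In the second case $v$ is *idle*. The components of a plan are idle vertices, cycles and paths. An *endpoint* is a vertex that lacks an image or a preimage. Let $\lambda_\ell(\sigma)$ be the number of vertices in components with more than $\ell$ vertices.

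Let $T\subseteq R\setminus Z$ be a set of *anchors*. The pair $(\sigma,T)$ is *admissible* if:

- every arc of $\sigma$ lies within a zone;
- every vertex of $R\setminus T$ is idle;
- every anchor is idle or an endpoint.

Endpoints outside $T$ are *loose*.

**Lemma 3.** *There are positive constants $\zeta,\beta,Q,\ell_*$, depending only on $k,K,\delta$, such that the following holds when Lemma 2 is applied with this $\zeta$. Let $\ell\ge\ell_*$ be an integer. Let $(\sigma,T)$ be admissible, with $|T|\le\zeta\nu$ and $\lambda_\ell(\sigma)>\delta\nu$. In polynomial time one can sample an admissible pair $(\sigma',T')$, with $T'\supseteq T$ and no new loose endpoints, such that:*

- *(B1) $\mathbb E\,\lambda_{Q\ell}(\sigma')\le\lambda_\ell(\sigma)-\beta\nu$.*
- *(B2) $\sigma$ and $\sigma'$ differ at no more than $\delta^2\beta\nu$ vertices, and $|T'\setminus T|\le\nu/\ell$.*
- *(B3) Any given vertex is a new anchor with probability $O(1/\ell)$. Any two distinct vertices are both new anchors with probability $O(1/\ell^2)$.*

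**Intuition behind the analysis.** We open a short gap in a long component. The vertex before the gap is sent to the reserve through idle vertices. The vertex after the gap is supplied from the reserve by an augmenting path. That path has bounded length, so at most scales it misses the stretch just before the gap. This stretch therefore survives as the end of a new path. Since we create many new paths, most of them must be short.

*Proof.* Choose constants in the following order:
$$D_1=\Delta^{2kt},\quad \eta=\frac{\delta}{8D_1},\quad r=\Big\lceil D_1\ln\frac2\eta\Big\rceil,\quad \rho=2r+2kt,\quad D_2=\Delta^\rho,$$
$$\zeta=\frac{\eta}{2D_2},\quad \beta=\frac{\eta}{100D_2},\quad J=\Big\lceil\frac{D_2}\eta\Big\rceil,\quad q=\Big\lceil\frac{10(\rho+3)}{\delta^2\beta}\Big\rceil,\quad Q=q^{J+2}.$$
Put $\ell_*=\max\{t^2,2D_1/\eta\}$.

If at least $\beta\nu$ vertices lie in components of size in $(\ell,Q\ell]$, return $(\sigma,T)$. Assume otherwise.

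Call a component of $\sigma$, and each of its vertices, *long* if the component has more than $\ell$ vertices, and *short* otherwise. Long vertices lie in $U$. Let $\tau$ be the plan obtained by making all short vertices idle. It has at most $\nu/\ell$ paths, and $(\tau,T)$ is admissible.

**Step 1: many vertices can leave for the reserve.** By (R2), each long vertex has a directed path of at most $2kt$ arcs to $R$. Stop this path at its first vertex in $R$. Call its last long vertex $u$ an *exit*, and call the part starting at $u$ an *exit path*. Fix one exit path for each exit. Each exit arises from at most $D_1$ long vertices, so there are at least $\delta\nu/D_1=8\eta\nu$ exits.

**Step 2: most vertices can be reached from the reserve.** A *move* is an ordered pair $(v,v')$ in $U$ such that $\tau(v')$ is defined and equals either $v$ or an out-neighbor of $v$. The two vertices of a move are at distance at most $2$.

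Let $S_i$ be the set reachable from $R$ in at most $i$ moves. Let $S_i^+$ be $S_i$ together with its out-neighbors. All but at most $\nu/\ell$ vertices of $S_i^+$ have a $\tau$-preimage, and these preimages are distinct members of $S_{i+1}$. Hence $|S_{i+1}|\ge|S_i^+|-\nu/\ell$.

Each vertex of $U\setminus S_i$ is the end of a directed path of at most $2kt$ arcs from $R$. This path meets $S_i^+\setminus S_i$, so $|S_i^+\setminus S_i|\ge|U\setminus S_i|/D_1$. It follows that
$$|U\setminus S_{i+1}|\le(1-1/D_1)\,|U\setminus S_i|+\nu/\ell.$$
Thus $|U\setminus S_r|\le e^{-r/D_1}\nu+D_1\nu/\ell\le\eta\nu$.

For $v\in S_r$, fix a shortest sequence of moves from $R$ to $v$, called its *entrance*. It stays within distance $2r$ of $v$, and only its first vertex is in $R$.

**Step 3: choosing a scale.** If $v'=\tau^{-i}(v)$ for some $i\ge0$, the least such $i$ is the *lag* of $v'$ behind $v$. For $j\in[J]$, call $v$ *$j$-dirty* if some vertex within distance $\rho$ of $v$ has lag in $(q^j\ell,q^{j+1}\ell]$ behind $v$.

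Each vertex is $j$-dirty for at most $D_2$ values of $j$. We can therefore fix $j$ with at most $\eta\nu$ $j$-dirty vertices. Put $m=q^j\ell$ and $m'=qm$, so that $m'\le Q\ell/q$.

Choose an integer $g$ uniformly from $(m,2m]$. An exit $u$, with *partner* $v=\tau^g(u)$, is *usable* if:

1. its component has more than $Q\ell$ vertices, and both $\tau^{m'}(u)$ and $\tau^{-m'}(u)$ are defined;
2. $v\in S_r$ and $v$ is not $j$-dirty;
3. both $u$ and $v$ are at distance greater than $\rho$ from $Z\cup T$.

The first condition excludes at most $\beta\nu+2m'\nu/(Q\ell)\le2\eta\nu$ exits. Since $u\mapsto v$ is injective, the second excludes at most $2\eta\nu$ more. The third excludes at most $2D_2\cdot2\zeta\nu=2\eta\nu$. For every $g$, at least $\eta\nu$ exits are therefore usable.

**Step 4: choosing disjoint sites.** The *segment* of a usable exit $u$ is $\{\tau^{-i}(v):0\le i\le m'\}$. Its *footprint* is the segment together with the balls of radius $\rho$ around $u$ and $v$. A footprint has at most $2m'$ vertices.

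A footprint meets at most $10D_2m'$ others:

- at most $2m'$ other segments meet its segment;
- at most $4D_2m'$ exits have one of their two balls meeting it;
- at most $2D_2(m'+1)$ segments meet its two balls.

Mark usable exits independently with probability $1/(20D_2m')$. *Select* a marked exit if its footprint meets no other marked footprint. A marked exit is selected with probability at least $1/2$. The number $s$ of selected exits thus satisfies
$$s\le\frac{\nu}{m'},\qquad \mathbb E\,s\ge\frac{\eta\nu}{40D_2m'}.\tag{5}$$

**Step 5: changing the plan.** Fix a selected exit $u$ with partner $v$. Concatenate three sequences:

- the entrance of $v$, which starts at some $b\in R$;
- the *gap* $v,\tau^{-1}(v),\dots,\tau^{-g}(v)=u$;
- the exit path of $u$, which ends at some $a\in R$.

All consecutive pairs are moves. For the exit path, this holds because its vertices after $u$ are idle in $\tau$. Gap vertices are neither idle nor endpoints, so they lie outside $R$. By the third usability condition, $a,b\notin Z\cup T$. In particular, both are idle.

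Call $\{\tau^{-i}(v):g\le i\le m'\}$ the *tail*. It contains $u$ and has at least $m'/2$ vertices. Since $v$ is not $j$-dirty, every tail vertex is at distance greater than $\rho=2r+2kt$ from $v$. The entrance therefore avoids both the tail and the exit path.

Erase loops from the part of the concatenation before $u$. We obtain distinct vertices $v_0=b,v_1,\dots,v_z=a$, joined by moves and lying in the footprint. This sequence ends with the exit path, meets the tail only in $u$, and meets $R$ only in $a$ and $b$.

Give $v_{i-1}$ the new image $\tau(v_i)$ for $1\le i\le z$, and give $a$ no image. By the definition of a move, the result is a plan. Since $\tau(b)=b$, the vertex $b$ loses its preimage, and $a$ loses its image. No other vertex gains or loses an image or a preimage. The tail followed by the exit path is now the final part of a path ending at $a$.

Moves along the gap create only idle vertices. Every new arc thus starts within distance $\rho$ of $u$ or $v$, hence outside $Z$. By (R3), it stays within a zone.

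Make this change for all selected exits at once, which is possible because the footprints are disjoint. Then restore every short component of $\sigma$ that meets none of the sequences. Its vertices are still idle, so this again gives a plan. Call the result $\sigma'$, and obtain $T'$ by adding all the vertices $a,b$ to $T$. The pair $(\sigma',T')$ is admissible and has no new loose endpoints.

**Step 6: the estimates.** The $s$ tails lie on $s$ distinct paths of $\sigma'$. At most $\nu/(Q\ell)$ of these paths have more than $Q\ell$ vertices. A short vertex that lies on none of the sequences is idle or restored, and each sequence has at most $\rho$ short vertices. Therefore
$$\lambda_{Q\ell}(\sigma')\le\lambda_\ell(\sigma)-\Big(s-\frac\nu{Q\ell}\Big)\frac{m'}2+\rho s\le\lambda_\ell(\sigma)-\frac{sm'}2+\frac{(\rho+1)\nu}q.$$
By (5), $\mathbb E[sm'/2]\ge1.25\beta\nu$. The last term is at most $0.1\beta\nu$, which proves (B1).

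Each selected exit changes at most $2m+1+\rho\ell\le(\rho+3)m$ images, counting those in short components that are not restored. The total is at most $(\rho+3)\nu/q\le\delta^2\beta\nu$. Also $2s\le\nu/\ell$. This proves (B2).

For fixed $g$, a given vertex can serve as an anchor for at most $2D_2$ usable exits. Exits are marked independently, each with probability at most $1/\ell$. This proves the first bound in (B3), and the second when the two anchors come from different exits.

If both anchors come from one exit, there are at most $2D_2^2$ possibilities for $(u,v)$. Each possibility determines $g$, as the lag of $u$ behind $v$. That value of $g$ has probability $1/m\le1/\ell$, and $u$ must then be marked. This case also contributes $O(1/\ell^2)$. ∎

### 4.4 CHOPANDCLOSE and the Proof of Proposition 1

We obtain the initial plan by halving along alternating trails. Cutting such trails into short pieces to gain concentration goes back to [Arora *et al.*, 2002].

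**Lemma 4.** *For any integer $B\ge K$, one can sample in polynomial time a vector $Y\in\{0,\dots,K\}^A$ and a plan $\sigma_0$ such that $Y$ satisfies (2) with $B$ in place of $L$, and $(\sigma_0,\emptyset)$ is admissible. There are $O(\nu/B)$ endpoints, and $O(\nu/B)$ arcs $e$ with $Y_e\ne\mathbf 1[e\in\sigma_0]$.*

*Proof.* Form a bipartite multigraph with nodes $v^+,v^-$ for $v\in V$. Include an edge $u^+v^-$ for each occurrence of an arc $(u,v)$ in $\mathcal C'$. Add edges $v^+v^-$ of weight zero to make the graph $K$-regular.

Perform $\log_2K$ stages. In each stage, pair the surviving edges at every node, leaving at most one unpaired. The pairs join the edges into trails, and closed trails have even length. Split each trail with more than $B$ edges into pieces of at most $B$ edges. This requires undoing at most $2K\nu/B$ pairs in total. Call a node *cut* if a pair is ever undone there. In each piece or unsplit trail, keep one of the two alternating halves, chosen by an independent fair coin.

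Let $Y_e$ count the copies of $e$ that survive all stages. Let $W_i$ be the $w$-weight surviving stage $i$. Then $2^iW_i/K$ is a martingale from $w\cdot x^{\mathcal C'}$ to $w\cdot Y$. Its $i$th increment has conditional variance at most $(2^{i-1}/K)^2BW_{i-1}$. The expectation of this bound is $(2^{i-1}/K)B\,w\cdot x^{\mathcal C'}$. Summing over $i$ proves (2).

A node that is never cut ends with exactly one edge. Let $\sigma_0$ consist of the surviving edges with neither end cut. There are $O(\nu/B)$ cut nodes, each of degree at most $K$, which gives both counts. For $v\in R$, the $K$ edges $v^+v^-$ form a component and are never split, so $v$ is idle. Admissibility follows from (R1). ∎

Put $I=\lceil1/(\beta\delta)\rceil$ and $\ell_i=Q^i\ell_0$. The integers $\ell_0\ge\max\{\ell_*,I/\zeta\}$ and $B\ge K$ are chosen below.

> **Algorithm 2: CHOPANDCLOSE**
>
> 1. Build the reserve by Lemma 2. Sample $Y$ and $\sigma_0$ by Lemma 4, and set $T=\emptyset$.
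> 2. For $i=0,\dots,I-1$: if $\lambda_{\ell_i}(\sigma_i)>\delta\nu$, apply Lemma 3 with $\ell=\ell_i$ to obtain $\sigma_{i+1}$ and update $T$. Otherwise set $\sigma_{i+1}=\sigma_i$.
> 3. Consider each path of $\sigma_I$ that has between $2$ and $\ell_I$ vertices and both endpoints in $T$. Independently for each such path, use (R4) to sample a *route* from its last vertex to its first.
> 4. Close a path with its route if the route has at most $\ell_I$ vertices and meets no other route.
> 5. Let $M$ consist of the closed paths and the cycles of $\sigma_I$ of length at most $\ell_I$. Return $(\mathcal C',Y,M)$.

*Proof of Proposition 1.* By (B2), $|T|\le I\nu/\ell_0\le\zeta\nu$ throughout, so Lemma 3 applies. By admissibility, the ends of each path lie in one zone, so (R4) applies.

Routes lie in $R$ and contain the endpoints of their paths. The cycles and path interiors of $\sigma_I$ avoid $R$. Hence $M$ is a $2\ell_I$-packing.

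We now count the spoiled arcs. The implicit constants below do not depend on $\ell_0$ or $B$.

*Deleted cycles and changed arcs.* By (R1), the deleted cycles contain at most $k\delta\nu$ arcs. By (B2), the arc sets of $\sigma_0$ and $\sigma_I$ differ in at most $2I\delta^2\beta\nu\le4\delta\nu$ arcs.

*Components that remain long.* Let $\pi=\Pr[\lambda_{\ell_I}(\sigma_I)>\delta\nu]$. On this event, Lemma 3 was applied in every round. By (B1),
$$0\le\mathbb E\,\lambda_{\ell_I}(\sigma_I)\le\nu-I\pi\beta\nu.$$
Thus $\pi\le\delta$. The discarded long components therefore have at most $2\delta\nu$ arcs in expectation.

*Routes.* Apply (B3) conditionally in each of the $I=O(1)$ rounds. For distinct $a,a'$, this gives
$$\Pr[a\in T]=O(1/\ell_0),\qquad\Pr[a,a'\in T]=O(1/\ell_0^2).$$
Distinct paths have distinct endpoints and independently sampled routes. By (R4), the expected number of routes that meet another route is at most
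$$\sum_{a\ne a'}\Pr[a,a'\in T]\sum_vh(a,v)h(a',v)=O(\nu H^2/\ell_0^2).$$
Each such route causes the loss of at most $\ell_I=O(\ell_0)$ arcs.

The expected total size of all routes is at most
$$\sum_a\Pr[a\in T]\sum_vh(a,v)=O(\nu H/\ell_0).$$
This bounds the number of added arcs. It also bounds the arcs lost because a route is too long, since such a route is larger than its path. Altogether the routes account for $O(\nu H^2/\ell_0)$ arcs in expectation. Choose $\ell_0=\Theta(H^2)$ large enough that this is at most $\delta\nu$.

*The initial rounding.* No round creates a loose endpoint. Paths with a loose endpoint and at most $\ell_I$ vertices therefore contain $O(\ell_I\nu/B)$ arcs. Also, $Y$ and $\sigma_0$ differ on $O(\nu/B)$ arcs. Choose $B=\Theta(\ell_I)$ large enough that these two counts total at most $\delta\nu$.

The output is an $L$-rounding with $L=\max\{B,2\ell_I\}=O(H^2)$. It has at most $(k+8)\delta\nu$ spoiled arcs in expectation, and every step takes polynomial time. Rescaling $\delta$ completes the proof. ∎

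## 5 Lower Bounds

Let $F$ be a simple graph of maximum degree at most $k$, where $k\ge3$. Take a directed $k$-cycle $C_z$ for each vertex $z$ of $F$. For each edge $zz'$, identify a vertex of $C_z$ with a vertex of $C_{z'}$, using each vertex at most once. Call the resulting digraph $G(F)$.

Any directed cycle other than the $C_z$ traces a closed trail in $F$, so its length is at least the girth of $F$. When $L$ is less than the girth, every $L$-packing of $G(F)$ therefore corresponds to an independent set of $F$. Conversely, every independent set gives a $k$-packing. Giving every $C_z$ the value $1/2$ is a fractional packing.

We construct $F$ by a sparse random blow-up, as in [Nešetřil and Rödl, 1989].

**Lemma 5.** *Fix $\Delta_0\ge1$ and $\delta\in(0,1)$. There are $d$ and $\kappa_0>0$ with the following property. Let $F_0$ have $n_0$ vertices and maximum degree at most $\Delta_0$, and let $m\ge n_0^2$ be sufficiently large. Replace each vertex by a cloud of $m$ vertices. With probability at least $0.9$, a polynomial-time construction gives a graph $F$ on the clouds such that:*

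- *$F$ has maximum degree at most $d\Delta_0$ and girth greater than $\kappa_0\log m$;*
- *edges join only clouds that are adjacent in $F_0$;*
- *any two sets of at least $\delta m$ vertices in adjacent clouds are joined by an edge.*

*Proof.* Place $d=\lceil9/\delta^2\rceil$ independent uniformly random perfect matchings between each pair of adjacent clouds. Two given sets of at least $\delta m/2$ vertices are not joined with probability at most $e^{-d\delta^2m/4}\le8^{-m}$. There are at most $\Delta_0n_04^m$ such pairs, so all are joined with probability $1-o(1)$.

For $2\le j\le m/2$, the expected number of cycles of length $j$ is at most $n_0(2d\Delta_0)^j$. For small $\kappa_0$, the sum over $j\le\kappa_0\log m$ is at most $m^{2/3}$. Delete one edge from each such cycle. With probability $1-o(1)$, fewer than $\delta m/2$ edges are deleted. Any set of at least $\delta m$ vertices in a cloud then contains at least $\delta m/2$ vertices that lost no edge. ∎

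Write $\operatorname{ind}$ for the independence number. Clearly $\operatorname{ind}(F)\ge m\operatorname{ind}(F_0)$. Conversely, let $P$ be an independent set of $F$. The clouds containing at least $\delta m$ vertices of $P$ form an independent set $P_0$ of $F_0$, and
$$|P_0|\ge|P|/m-\delta n_0.\tag{6}$$

*Proof of Theorem 3.* In each case we use $G(F)$ with any fixed $k>d\Delta_0$, so one value of $k$ serves all three statements. The digraph has $n\le m^2$ vertices for large $m$. Thus $\kappa\log n$ is less than the girth when $\kappa\le\kappa_0/2$.

For statement 1, let $F_0$ be complete on $n_0=\lceil4\alpha\rceil$ vertices, and put $\delta=1/n_0$. By (6), an $L$-packing has at most $2m$ cycles. The fractional packing has total cycle value $n_0m/2\ge2\alpha m$.

For statement 2, let $F_0$ be a single edge, and put $\delta=1/(\alpha(1+\alpha))$. On each $C_z$, choose one unshared vertex and color it $1$ or $2$ according to the cloud of $z$. Give all other vertices color $3$, and set
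$$p=\Big(\frac1{2k},\ \frac1{2k},\ \frac{k-1}k\Big).$$
Choosing all $m$ cycles of a uniformly random cloud is exactly proportional in expectation. An $L$-packing has fewer than $\delta m$ cycles in one of the clouds. If it is $\alpha$-fair, it therefore has at most $(1+\alpha)\delta m=m/\alpha$ cycles.

For statement 3, we use the result of [Alon *et al.*, 1995] that, for every constant factor, there is a degree bound at which independent set is NP-hard to approximate within that factor. Choose $\Delta_0$ for the factor $4\alpha$, and put $\delta=1/(4\alpha(\Delta_0+1))$.

Suppose the algorithm in statement 3 exists. Repeating it a constant number of times gives, with probability at least $0.9$, an independent set of $F$ of size at least $\operatorname{ind}(F)/(2\alpha)$. Since $n_0\le(\Delta_0+1)\operatorname{ind}(F_0)$, inequality (6) gives $|P_0|\ge\operatorname{ind}(F_0)/(4\alpha)$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

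For $k=3$, start from the graphs $F$ used in statements 1 and 3 with $\alpha=2$. Replace a vertex of degree at least four by a three-vertex path. Attach two of its neighbors to one end and the rest to the other end. This adds two vertices, does not decrease the girth, and increases the independence number by exactly one. An independent set can be converted back with the loss of at most one vertex.

After $s=O(|V(F)|)=O(\operatorname{ind}(F))$ replacements, the maximum degree is at most three. The independence number and the total value of the half-integral packing have both increased by $s$, so their ratio remains bounded away from $1$. Likewise, an approximation factor sufficiently close to $1$ for the new graph gives a $2$-approximation for $F$. This proves statements 1 and 3 for $k=3$. ∎
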